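\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{Remark}[theorem]{Remark}
\renewcommand{\t}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fc}{\boldsymbol{c}}
\newcommand{\fr}{\boldsymbol{r}}
\newcommand{\fs}{\boldsymbol{s}}
\newcommand{\fu}{\boldsymbol{u}}
\newcommand{\fv}{\boldsymbol{v}}
\newcommand{\fx}{\boldsymbol{x}}
\newcommand{\fz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rank}}

\title{Nearly sharp worst-case memory bounds for incomplete factorizations with low-rank updates in three-dimensional eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

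\begin{abstract}
We study preconditioners for the Newton (Jacobi--Davidson) correction equation that combine a sparse triangular factor $L$ with an update of rank $r$, such as incomplete Cholesky with BFGS updates. For every $\eta>0$, every $K\ge1$ and every sufficiently large cubic grid of $N$ nodes, we construct a seven-point diffusion matrix, with coefficient contrast polynomial in $KN$, that has the following property. Any such preconditioner which gives condition number at most $K$ for the second eigenpair satisfies $\nnz(L)+rN\ge N^{4/3-\eta}$, whatever its ordering, pattern and entries. The exponent $4/3$ is attained by complete nested dissection, while $O(N)$ memory always suffices for the first eigenpair. Factorized approximate inverses obey the same bound, and for bounded $r$ their sharp exponent is $5/3$. The bounds use no complexity assumption. They concern the condition number and not the number of iterations.
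\end{abstract}

\section{Introduction}
Let $A$ be the symmetric positive definite (SPD) matrix produced by the seven-point discretization of a diffusion operator, with Dirichlet conditions, on a cubic grid of $N$ nodes. We write
\[ \lambda_1<\lambda_2\le\ldots\le\lambda_N \]
for its eigenvalues and $\fv_1,\ldots,\fv_N$ for orthonormal eigenvectors. The leftmost eigenpairs describe, for example, the slowest modes of flow in a porous medium, whose coefficients may vary over many orders of magnitude.

The Newton method on the unit sphere and the Jacobi--Davidson method \cite{SV} improve a unit vector $\fu$ by solving the correction equation
\begin{equation}\label{corr}
J\fs=-(A\fu-\theta\fu),\qquad J=(I-QQ\t)(A-\theta I)(I-QQ\t),\qquad \theta=\fu\t A\fu .
\end{equation}
The columns of $Q$ are $\fu$ and the eigenvectors already found. Near a simple eigenpair, $J$ is SPD on the orthogonal complement $Q^\perp$ of these columns, so the Preconditioned Conjugate Gradient (PCG) method applies \cite{Notay}.

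Bergamaschi and Mart\'{\i}nez \cite{BM} single out the preconditioning of $A-\theta I$ as an open problem. They start from an incomplete Cholesky factorization of $A$, improve it by BFGS updates, and prove that a good initial preconditioner deteriorates slowly. Other low-rank updates have been developed since \cite{Martinez,Survey}. The reason to use any of these schemes is that they should be much cheaper than a complete factorization. This raises the question of whether a cheap and good preconditioner of this form exists at all.

For $A$ itself the answer is positive. Following Spielman and Teng \cite{ST}, it was shown that every symmetric diagonally dominant matrix has an approximate Cholesky factor with $O(N)$ nonzeros that gives a bounded condition number \cite{KLPSS}; see also \cite{KS}. The first eigenpair inherits this property, and it can be computed in nearly linear time \cite{AJSS}. For the second eigenpair $A-\theta I$ has at most two negative eigenvalues, so one might expect an update of small rank to settle this case too.

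The main contribution of this paper is to show that it does not. For every $\eta>0$, $K\ge1$ and large $N$ we construct coefficients, with contrast polynomial in $KN$, such that for the second eigenpair a triangular factor $L$ with an update of rank $r$ can give condition number at most $K$ only if
\[ \nnz(L)\ge N^{4/3-\eta}\qquad\text{or}\qquad r\ge N^{1/3-\eta} \]
(Theorem \ref{main}). Here $\nnz$ is the number of nonzeros. If the update is stored as dense vectors, either alternative costs $N^{4/3-\eta}$ numbers, while complete nested dissection costs $O(N^{4/3})$. On the same matrices, a factorized approximate inverse with an update of bounded rank needs $\Omega(N^{5/3-\eta})$ nonzeros (Theorem \ref{inverse}), and this exponent is also sharp. The worst-case memory exponents for a bounded condition number are therefore as follows.
\begin{center}
\begin{tabular}{llc}
\hline
eigenpair & preconditioner & exponent of $N$\\
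\hline
first & triangular factor and update & $1$\\
second & triangular factor and update of any rank & $4/3$\\
second & inverse factor and update of bounded rank & $5/3$\\
\hline
\end{tabular}
\end{center}

The closest earlier lower bounds are of three kinds. Those of \cite{HMR,LRT} count the fill of exact elimination, and do not apply once entries may be dropped or changed. Kyng and Zhang \cite{KZ} show by reductions that certain structured systems are as hard as general ones, which gives conditional hardness. Engquist and Zhao \cite{EZ} bound from below the ranks needed to approximate Helmholtz Green's functions at high frequency, whereas our shift lies at the second eigenvalue. We know of no earlier unconditional superlinear bound for (\ref{corr}) that allows arbitrary orderings, entries and updates.

The proof rests on one observation. Every trailing Schur complement of $LL\t$ is the sum of the outer products of the trailing columns of $L$, so its near-kernel is mostly described by sparse equations. We construct a matrix for which this fails in every ordering, even after a change of low rank. Several ingredients are borrowed. The root-counting spectrum of Lemma \ref{host} is a variant of that of Wenger graphs \cite{CLL}. Imposing equations on overlapping blocks is Tanner's construction of codes \cite{Tanner}. Colin de Verdi\`ere \cite{CdV} embedded graphs in dimension three to obtain second eigenvalues of high multiplicity. Nets combined with small-ball estimates are standard for random matrices \cite{RV}, and the treatment of the update was suggested by the rigidity bound of Goldreich and Tal \cite{GT}.

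Section 2 defines the preconditioners. Section 3 constructs the matrices, and Section 4 proves the lower bounds. Section 5 compares them with nested dissection, and Section 6 discusses their scope.

\section{Low-rank updates of an initial preconditioner}
Let $N=h^3$. A \emph{diffusion matrix} is a symmetric matrix indexed by the grid $\{1,\ldots,h\}^3$ whose quadratic form is
\begin{equation}\label{diff}
\fx\t A\fx=\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2,\qquad a_{ij}>0 .
\end{equation}
The sum runs over the edges of $\mathbb{Z}^3$ with an endpoint in the grid, and $x_i=0$ outside the grid. The \emph{contrast} is $\max a_{ij}/\min a_{ij}$.

For the second eigenpair $Q=[\fv_1\ \fu]$. We call a unit vector $\fu\perp\fv_1$ \emph{admissible} if $\theta<(\lambda_2+\lambda_3)/2$. Then $\theta\in[\lambda_2,\lambda_3)$. Moreover $J$ is SPD on $Q^\perp$, because $\theta+\fz\t A\fz\ge\lambda_2+\lambda_3$ for every unit $\fz\in Q^\perp$; compare \cite[Lemma 3.1]{Notay}.

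A \emph{preconditioner} is a symmetric matrix $P$ with $PQ=0$ that is SPD on $Q^\perp$. By $\kappa(PJ)$ we mean the ratio of the extreme eigenvalues of $PJ$ on $Q^\perp$. A \emph{triangular factor} is a nonsingular $N\times N$ matrix that is lower triangular in some ordering of the nodes. We say that $P$ is \emph{of type $(L,r)$} if $L$ is a triangular factor and
\begin{equation}\label{type}
\rk\bigl(P-(LL\t)^{-1}\bigr)\le r .
\end{equation}
We measure its memory by $\nnz(L)+rN$. Both $L$ and $P$ may depend on $A$ and $\fu$ in any way.

In \cite{BM} one starts from $\widehat P_0=(LL\t)^{-1}$ and applies at most $k_{\max}$ updates
\[ \widehat P_{k+1}=-\frac{\fs\fs\t}{\fs\t\fr}+\Bigl(I-\frac{\fs\fr\t}{\fs\t\fr}\Bigr)\widehat P_k\Bigl(I-\frac{\fr\fs\t}{\fs\t\fr}\Bigr), \]
where $\fs$ is a Newton correction and $\fr$ the corresponding residual. The result is then projected onto $Q^\perp$. Each update has rank at most two, and the projection is a change of rank at most four. Hence (\ref{type}) holds with $r=2k_{\max}+4$. Spectral and tuned updates are covered in the same way.

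\begin{Remark}
Indefinite factorizations are covered too. Suppose that $\Sigma$ is diagonal with entries $\pm1$ and that $\rk(P-(L\Sigma L\t)^{-1})\le r$. Since $P$ is positive semidefinite, $\Sigma$ has at most $r$ negative entries, and so $P$ is of type $(L,2r)$.
\end{Remark}

\section{Construction of the diffusion matrix}
We first build a model matrix of order close to $N^{2/3}$, with nonpositive off-diagonal entries, one negative eigenvalue and a large kernel. We then perturb it at random and embed it in the grid.

\medskip\noindent
{\bf Notation}. Norms are Euclidean, $\preceq$ is the semidefinite order, and $\one$ is the vector of ones. Fix $\eta>0$ and an integer $e\ge2$ with $2/(e+1)<\eta$. Throughout, $h$ exceeds a threshold that depends only on $e$, and implied constants depend only on $e$. Let $q$ be the largest prime with $4q^{e+1}\le h$. By Bertrand's postulate $q^{e+1}=\Theta(h)$. Put
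\[ t=2e-1,\qquad b=q^e,\qquad n=b^2,\qquad k=(q-1)\binom qt,\qquad \rho=\frac kn\ge\frac1{2\,t!}. \]
We use the constants
\[ a=200\,t!,\qquad \alpha=\frac1a\le\frac{\rho}{100},\qquad T=a+4e+5,\qquad \beta=\frac1{16(T+1)}\le\alpha, \]
and the integers
\[ \sigma=\Bigl\lceil\frac b{\alpha\rho}\Bigr\rceil,\quad w=\Bigl\lfloor\frac{(1-5\alpha)k}{qb}\Bigr\rfloor,\quad m=qbw,\quad \ell=\lfloor\beta w\rfloor,\quad r_0=\Bigl\lfloor\frac{\ell}{64aT}\Bigr\rfloor,\quad d=\lfloor8\alpha k\rfloor . \]
Thus $k=\Theta(q^{2e})$ and $\sigma=\Theta(b)$, while $w$, $\ell$ and $r_0$ are $\Theta(q^{e-1})$. For large $h$,
\begin{equation}\label{sizes}
5\alpha k\le k-m\le6\alpha k,\qquad 1\le r_0\le\alpha k,\qquad 1+\sigma w\le\alpha k,\qquad \sigma\le\frac{\beta\sqrt q\,b}{8(e+1)} .
\end{equation}
The target condition number $K\ge1$ enters only through
\[ \omega=\frac1{KN^{48}},\qquad \delta=\frac{\omega^{2aT}}{3N}. \]

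\subsection{A model matrix with a large kernel}
Let $V$ be the dual of the space of polynomials in $\mathbb{F}_q[\zeta]$ of degree at most $t$, so that $|V|=n$. For a polynomial $g$ of degree $1$ or $e$, let $V_g\subset V$ be the annihilator of the multiples of $g$. It has $q^{\deg g}$ elements. Let $S_g$ be the orthogonal projector in $\R^V$ that averages over each coset of $V_g$.

Two coprime polynomials $g,g'$ of degree $e$ have no nonzero common multiple of degree at most $t$. Hence $V=V_g\oplus V_{g'}$, that is,
\begin{equation}\label{net}
\text{each coset of $V_g$ meets each coset of $V_{g'}$ in exactly one point.}
\end{equation}
There are $\Theta(q^e)$ monic irreducible polynomials of degree $e$. Fix a set $\cF$ of $q$ of them. The cosets of the spaces $V_g$, $g\in\cF$, are called \emph{blocks}. They form a family $\cB$ of $qb$ sets, each of size $b$. Define
\[ M_0=tI-\sum_{c\in\mathbb{F}_q}S_{\zeta-c}-\frac12\sum_{g\in\cF}S_g . \]
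Its off-diagonal entries are nonpositive, and they are at most $-1/(2b)$ for two points of a common block. Let $E=\ker M_0$, and let $\Pi$ be the orthogonal projector onto $E$.

\begin{lemma}\label{host}
We have $M_0\one=(t-3q/2)\one$ and $\dim E=k$. All other eigenvalues of $M_0$ are at least $1/2$. Every diagonal entry of $\Pi$ equals $\rho$.
\end{lemma}
\begin{proof}
The characters $\chi_p(\xi)=\exp(2\pi\mathrm{i}\,\xi(p)/q)$, $\deg p\le t$, form an orthogonal basis of $\mathbb{C}^V$. We have $S_g\chi_p=\chi_p$ if $g$ divides $p$, and $S_g\chi_p=0$ otherwise. The case $p=0$ gives the first claim.

Exactly $k$ nonzero polynomials have $t$ distinct roots. They have no factor in $\cF$, so their eigenvalue is $0$. Any other nonzero $p$ has at most $t-1$ distinct roots and at most one factor in $\cF$, so its eigenvalue is at least $1/2$. Finally, $\Pi$ has trace $k$ and commutes with the translations of $V$.
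\end{proof}

The next lemma shows that a small fraction of the blocks already covers most of $V$.

\begin{lemma}\label{cover}
Any $\sigma$ distinct blocks cover all but at most $\alpha k$ points.
\end{lemma}
\begin{proof}
Let the uncovered set have $\mu n$ points, and let $f$ be its indicator minus $\mu\one$. By (\ref{net}), the $S_g$ with $g\in\cF$ are mutually orthogonal projectors on $\one^\perp$. On each of the given blocks $f$ equals $-\mu$. Therefore
\[ \sigma b\mu^2\le\sum_{g\in\cF}\|S_gf\|^2\le\|f\|^2\le\mu n, \]
which gives $\mu\le b/\sigma\le\alpha\rho$.
\end{proof}

\subsection{A random perturbation}
We will add $\Gamma\Gamma\t$ to $M_0$. Here $\Gamma=(\Gamma_B)_{B\in\cB}$ is an $n\times m$ matrix, and $\Gamma_B$ consists of $w$ columns supported on the block $B$. Accordingly, we write $y\in\R^m$ as $(y_B)_{B\in\cB}$ with $y_B\in\R^w$.

A \emph{product subspace} of $\R^m$ has the form $\cZ=\bigoplus_B\cZ_B$ with $\cZ_B\subset\R^w$. For $\cI\subset\cB$ put
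\[ \cZ(\cI)=\{y:\ y_B\in\cZ_B\text{ for all }B\notin\cI\}. \]
We call $y$ \emph{$(\cZ,\tau)$-spread} if $\dist(y_B,\cZ_B)\ge\tau$ for at least $\sigma$ blocks. For $Y\subset V$, let $E_Y$ be the image under $\Pi$ of the vectors supported on $Y$, so that $\dim E_Y\le|Y|$.

The low-rank update will appear as a subspace $R\subset E$ that may depend on $\Gamma$. We call $R$ \emph{small} if $\dim R\le r_0$. Our first task is to discretize the small subspaces. We use Warren's bound \cite{Warren} in the form of \cite[Theorem 6.2.1]{Matousek}: for $\mu\ge\nu\ge2$, a list of $\mu$ real polynomials of degree at most $D$ in $\nu$ variables has at most $(50D\mu/\nu)^\nu$ sign patterns in $\{-,0,+\}^\mu$.

\begin{lemma}\label{list}
Given $Y_1,\ldots,Y_\ell\subset V$, there is a list of at most $\omega^{-2aTkr_0}$ small subspaces with the following property. For each small $R$ there is an $R'$ in the list such that, for every $s$, the orthogonal projectors onto $E_{Y_s}+R$ and $E_{Y_s}+R'$ differ by at most $\omega^{aT}$ in norm.
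\end{lemma}
\begin{proof}
Identify $E$ with $\R^k$, and write $R$ as the range of a $k\times r_0$ matrix $\Xi$. For each $s$, select columns of $\Xi$ that form a basis of $E_{Y_s}+R$ modulo $E_{Y_s}$. There are at most $2^{r_0\ell}$ joint selections. Fix one of them.

Let $\Pi_s$ be the projector onto $E_{Y_s}$, and let $\Xi_s$ consist of the selected columns multiplied by $I-\Pi_s$. The projector onto $E_{Y_s}+R$ is $\Pi_s+\Xi_s(\Xi_s\t\Xi_s)^{-1}\Xi_s\t$. Each of its entries is a quotient $\varphi/\psi$ of polynomials in $\Xi$ of degree at most $2r_0$, with $\psi>0$.

Let $c$ run over the multiples of $\omega^{aT}/k$ in $[-1,1]$. The signs of the polynomials $\varphi-c\psi$ determine every entry to within $\omega^{aT}/k$, and hence every projector to within $\omega^{aT}$. There are at most $3\ell k^3\omega^{-aT}$ such polynomials, in $kr_0$ variables. Take one $R'$ for each selection and sign pattern that occurs. The list has length at most
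\[ 2^{r_0\ell}\bigl(300\,\ell k^2\omega^{-aT}\bigr)^{kr_0}\le\bigl(600\,n^3\omega^{-aT}\bigr)^{kr_0}\le\omega^{-2aTkr_0}. \]
\end{proof}

We can now choose $\Gamma$. The following lemma says that any small $R$ can be offset by giving up a few directions in each block.

\begin{lemma}\label{random}
There is a matrix $\Gamma$ as above, with $\|\Gamma\|\le1/n$, that has the following properties. For every small $R$ there is a product subspace $\cZ$, with $\dim\cZ\le\beta k$, such that for all $1\le i\le T$, all $Y\subset V$ and all $(\cZ,\omega^i)$-spread $y$ with $\|y\|\le1$:
\begin{itemize}
\item[(a)] if $|Y|\le\alpha k$, then $\dist(\Pi\Gamma y,E_Y+R)>\omega^{ai}$;
\item[(b)] if $|Y|\le k/2$ and $y\in\cZ(\cI)$ for some $\cI$ with $|\cI|\le\beta qb$, then $\dist(\Pi\Gamma y,E_Y+R)>\omega^{i+1}$.
\end{itemize}
In addition:
\begin{itemize}
\item[(c)] $\|\Gamma_B\t f\|\ge\omega\|f\|$ whenever $f$ is supported on at most $w/2$ points of a block $B$.
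\end{itemize}
\end{lemma}
\begin{proof}
Let the permitted entries of $\Gamma$ be independent centered Gaussians with standard deviation $n^{-2}$. The expected squared Frobenius norm is $mb/n^4$, so $\|\Gamma\|\le1/n$ fails with probability at most $n^{-1/2}$.

We use two standard facts. The unit ball and the unit sphere of $\R^D$ have $\varepsilon$-nets of size at most $(3/\varepsilon)^D$. A Gaussian vector in $\R^D$ with covariance at least $\gamma^2I$ lies in a given ball of radius $\varepsilon$ with probability at most $(\varepsilon/\gamma)^D$.

For (c), take an $\omega$-net of the unit vectors on each support of size $\lfloor w/2\rfloor$. If (c) fails and $\|\Gamma\|\le1$, then $\|\Gamma_B\t f\|\le2\omega$ at some net point. This has probability at most $qb\,b^{w/2}(3/\omega)^{w/2}(2n^2\omega)^w<1/4$.

\emph{Step 1: chains of tests.} A \emph{test} relative to a product subspace $\cZ$ consists of the following data:
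\begin{itemize}
\item a kind, (a) or (b), an index $i\le T$, and a set $Y$ obeying the size bound of that kind;
\item a set $\cI$, with $\cI=\cB$ for kind (a) and $|\cI|\le\beta qb$ for kind (b);
\item a $(\cZ,\omega^i/2)$-spread point $z$ of a fixed $\varepsilon$-net of the unit ball of $\cZ(\cI)$, where $\varepsilon=\omega^{ai}$ for kind (a) and $\varepsilon=\omega^{i+1}$ for kind (b).
\end{itemize}
The subspace $R$ \emph{passes} the test if $\dist(\Pi\Gamma z,E_Y+R)\le2\varepsilon$.

A \emph{chain} is a sequence of at most $\ell$ tests, the $s$-th being relative to $\cZ^{s-1}$. Here $\cZ^0=\{0\}$ and $\cZ^s_B=\cZ^{s-1}_B+\operatorname{span}(z^s_B)$, where $z^s$ is the point of the $s$-th test. Tests and chains do not depend on $\Gamma$. We always have $\dim\cZ^s\le\ell qb\le\beta k$.

Suppose that $\|\Gamma\|\le1$ and that no small $R$ passes all the tests of a chain of length $\ell$. Given $R$, take a longest chain whose tests it passes, and let $\cZ$ be the last subspace of that chain. If some $y$ violated (a) or (b), the nearest net point would give a further test passed by $R$. So (a) and (b) hold. It remains to bound the probability that some small $R$ passes a chain of length $\ell$.

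\emph{Step 2: one chain.} Fix a chain of length $\ell$ and a subspace $R'$ from the list that Lemma \ref{list} attaches to its sets $Y_s$. Consider the events
\begin{equation}\label{event}
\dist(\Pi\Gamma z^s,E_{Y_s}+R')\le3\varepsilon_s,\qquad s=1,\ldots,\ell .
\end{equation}
If $\|\Gamma\|\le1$ and some small $R$ passes the chain, then all these events occur for one $R'$ in the list, because $\omega^{aT}\le\varepsilon_s$.

Condition on the restrictions of the $\Gamma_B$ to the spaces $\cZ_B^{s-1}$. They determine the first $s-1$ events. Conditionally, $\Gamma z^s$ has independent Gaussian coordinates, and the variance at the point $\xi$ is
\[ n^{-4}\sum_{B\ni\xi}\dist(z^s_B,\cZ^{s-1}_B)^2 . \]
By Lemma \ref{cover}, this is at least $\omega^{2i}/(4n^4)$ outside a set of at most $\alpha k$ points.

Consider the vectors of $E$ that vanish on this set and are orthogonal to $E_{Y_s}+R'$. They form a space of dimension at least $k-|Y_s|-r_0-\alpha k$, which is at least $(1-3\alpha)k$ for kind (a) and at least $k/4$ for kind (b). The $s$-th event forces the projection of $\Gamma z^s$ onto this space to have norm at most $3\varepsilon_s$. Its conditional probability is therefore at most
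\begin{equation}\label{small}
(6n^2\varepsilon_s\omega^{-i})^{(1-3\alpha)k}\quad\text{for kind (a)},\qquad (6n^2\omega)^{k/4}\quad\text{for kind (b)}.
\end{equation}

\emph{Step 3: all chains.} The nets have dimension $m\le(1-5\alpha)k$ for kind (a), and at most $2\beta k$ for kind (b). For given $i$, $Y$ and $\cI$, the sum of the bounds (\ref{small}) over the net is thus at most
\[ (18n^2)^k\omega^{2\alpha aik-ik}\le(18n^2)^k\omega^k\qquad\text{or}\qquad(18n^2)^k\omega^{k/4-2\beta(T+1)k}=(18n^2)^k\omega^{k/8}, \]
respectively. There are at most $2T\,4^n$ choices of the kind, $i$, $Y$ and $\cI$. Since $n=O(k)$, the sum over all tests relative to any $\cZ^{s-1}$ is at most $n^{3k}\omega^{k/8}\le\omega^{k/16}$.

Summing over the $\ell$ tests of a chain in turn, and over the list, we obtain the probability bound
\[ \omega^{k\ell/16}\,\omega^{-2aTkr_0}\le\omega^{k\ell/32}<1/4 . \]
Hence all the required properties hold together with positive probability.
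\end{proof}

From now on $\Gamma$ is fixed. Given a small $R$ and a set $U\subset V$, we call $y$ a \emph{short relation} if $\|y\|\le1$ and
\[ \dist(\Pi\Gamma y,E_Y+R)\le\omega^{aT}\qquad\text{for some $Y\subset U$ with $|Y|\le\alpha k$.} \]
Although $Y$ may vary with $y$, all short relations lie near one subspace of low dimension.

\begin{lemma}\label{short}
If $R$ is small and $|U|\le k/2$, there is a subspace $\cZ'\subset\R^m$, with $\dim\cZ'\le2\beta k$, such that every short relation is within distance $\sqrt{qb}\,\omega^{a+1}$ of $\cZ'$.
\end{lemma}
\begin{proof}
Take $\cZ$ from Lemma \ref{random}, and write $[y]_B=\dist(y_B,\cZ_B)$. Put $\tau_j=\omega^{a+1+2j}$ for $0\le j\le2e+2$, so that $\tau_{2e+2}=\omega^T$. By property (a), a short relation has $[y]_B\ge\omega^T$ for fewer than $\sigma$ blocks.

We grow a set $\cI$ of blocks, starting from the empty set. Suppose that $|\cI|<\beta qb/2$ and that some short relation $y$ has $[y]_B\ge\tau_0$ for a block $B\notin\cI$. Let $n_j$ count the blocks $B\notin\cI$ with $[y]_B\ge\tau_j$. Since $1\le n_j\le qb=q^{e+1}$ for all $j$, some $j\le2e+1$ satisfies $n_{j+1}\le\sqrt q\,n_j$. Add the $n_{j+1}$ blocks to $\cI$, \emph{mark} the $n_j$ blocks among them, and give this step the label $j$. A step adds fewer than $\sigma\le\beta qb/2$ blocks, so $|\cI|\le\beta qb$ throughout.

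If the process stops because no such $y$ exists, then $\cZ'=\cZ(\cI)$ has the required properties.

Otherwise it stops with $|\cI|\ge\beta qb/2$. For some label $j$, the steps with that label then added at least $\beta qb/(4(e+1))$ blocks. By (\ref{sizes}), they marked at least $2\sigma$ distinct blocks. Let $y^1,\ldots,y^p$ be the relations used in these steps, where $p\le qb$, and put
\[ z=\frac1{qb}\sum_{s=1}^p\pm\,y^s \]
with independent random signs.

Consider a block $B$ marked by $y^s$. Whatever the other signs are, at least one sign of $y^s$ gives $[z]_B\ge\tau_j/(qb)\ge\omega\tau_j$. Hence the signs can be fixed so that this inequality holds for at least $\sigma$ blocks of $\cI$. Furthermore $\|z\|\le1$, and $[z]_B\le\tau_{j+1}$ for all $B\notin\cI$.

The orthogonal projection $\bar z$ of $z$ onto $\cZ(\cI)$ is therefore $(\cZ,\omega\tau_j)$-spread, and
\[ \dist(\Pi\Gamma\bar z,E_U+R)\le\omega^{aT}+\frac{\sqrt{qb}}n\,\tau_{j+1}\le\tau_{j+1}. \]
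This contradicts property (b) with $Y=U$ and $i=a+2+2j$.
\end{proof}

Our model matrix is
\[ M=M_0+\Gamma\Gamma\t . \]
The entries of $\Gamma\Gamma\t$ have modulus at most $n^{-2}$, and they vanish unless the two points share a block. So the off-diagonal entries of $M$ are still nonpositive. We list its eigenvalues in increasing order.

\begin{lemma}\label{spec}
We have $\lambda_i(M)=0$ for $2\le i\le k-m+1$, and $\lambda_{d+1}(M)\ge\omega^{2a}/2$.
\end{lemma}
\begin{proof}
Since $M\succeq M_0$ and $\one\t M\one\le-n$, the matrix $M$ has exactly one negative eigenvalue. Its kernel contains $E\cap\ker\Gamma\t$, which has dimension at least $k-m$. This proves the first claim.

Take the subspace $\cZ$ that Lemma \ref{random} gives for $R=\{0\}$. Let $\mathcal{Y}\subset\R^m$ be spanned by the right singular vectors of $\Pi\Gamma$ with singular value at most $\omega^a$. Suppose that $\dim(\mathcal{Y}\cap\cZ^\perp)\ge\sigma w$. An extreme point of $\mathcal{Y}\cap\cZ^\perp\cap[-1,1]^m$ then has at least $\sigma w$ coordinates equal to $\pm1$. Divided by $\sqrt m$, it is a $(\cZ,\omega)$-spread vector of norm at most one. This contradicts property (a) with $i=1$ and $Y=\emptyset$. Hence $\dim\mathcal{Y}\le\sigma w+\beta k$.

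It follows that $\|\Gamma\t f\|\ge\omega^a\|f\|$ on a subspace $E_1\subset E$ of dimension at least $m-\sigma w-\beta k$. For $f=f_1+f_2$, with $f_1\in E_1$ and $f_2$ orthogonal to $E$ and $\one$, Lemma \ref{host} gives
\[ f\t Mf\ge\tfrac12\|f_2\|^2+\tfrac12\|\Gamma\t f_1\|^2-\|\Gamma\t f_2\|^2\ge\tfrac12\,\omega^{2a}\|f\|^2 . \]
By (\ref{sizes}), these vectors form a subspace of codimension at most $1+k-m+\sigma w+\beta k\le8\alpha k$.
\end{proof}

\subsection{Embedding in the grid}
The graph of $M$ has more than $n^{3/2}$ edges, but its structure allows us to place it in the grid.

\begin{lemma}\label{layout}
The grid can be partitioned into connected sets $\Omega_\xi$, $\xi\in V$, such that each $\Omega_\xi$ has at least $4qb$ nodes and touches the boundary, and a grid edge joins $\Omega_\xi$ to $\Omega_{\xi'}$ whenever $\xi\ne\xi'$ and $M_{\xi\xi'}\ne0$.
\end{lemma}
\begin{proof}
Since $V_{\zeta-c}\subset V_{(\zeta-c)^e}$, every such pair $\xi,\xi'$ lies in a coset of some $V_g$ with $g\in\cF$ or $g=(\zeta-c)^e$. Call these cosets $C_1,\ldots,C_{2qb}$.

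Take two monic irreducible polynomials $g',g''\notin\cF$ of degree $e$. Number the cosets of $V_{g'}$, and those of $V_{g''}$, from $1$ to $b$. Let $i_\xi$ and $j_\xi$ be the numbers of the two cosets that contain $\xi$. By (\ref{net}), the pair $(i_\xi,j_\xi)$ determines $\xi$. Moreover, within each $C_s$ the $i_\xi$ are distinct and the $j_\xi$ are distinct.

Put into $\Omega_\xi$ the vertical segment $\{(2i_\xi,2j_\xi,z):1\le z\le4qb\}$. For every $s$ with $\xi\in C_s$, also put into it the two horizontal segments
\[ \{(x,2j_\xi-1,2s-1):1\le x\le2b\},\qquad\{(2i_\xi-1,y,2s):1\le y\le2b\}. \]
All these segments lie in the grid, because $4qb\le h$, and they are pairwise disjoint. Each horizontal segment is adjacent to the vertical segment of the same $\xi$.

If $\xi,\xi'\in C_s$, then the node $(2i_{\xi'}-1,2j_\xi-1,2s-1)$ belongs to $\Omega_\xi$, and the node above it belongs to $\Omega_{\xi'}$. Finally, assign the remaining nodes one at a time, each to a set that contains one of its neighbors.
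\end{proof}

Let $X$ be the $N\times n$ matrix whose columns are the indicators of the sets $\Omega_\xi$. Every $\fx\in\R^N$ can be written uniquely as $\fx=Xf+\fx'$ with $X\t\fx'=0$. We call $f$ the \emph{mean vector} of $\fx$. The last lemma of this section transfers $M$ to the grid.

\begin{lemma}\label{grid}
There are a constant $C=C(e)$ and a diffusion matrix $A$, with contrast at most $(KN)^C$ and $\lambda_3-\lambda_2\ge(KN)^{-C}\lambda_N$, such that for every $\theta\in[\lambda_2,\lambda_3]$ the matrix $H=A-\theta I$ satisfies:
\begin{itemize}
\item[(i)] $X\t HX\preceq M+\omega^{2aT}I$;
\item[(ii)] $\fx\t H\fx\ge f\t Mf+\|\fx'\|^2-2\delta\|\fx\|^2$ for every $\fx=Xf+\fx'$ as above;
\item[(iii)] $\lambda_{k-m+1}-\theta\le2\delta$ and $\lambda_{d+1}-\theta\ge\omega^{2a}/(4N)$.
\end{itemize}
\end{lemma}
\begin{proof}
We first make the second eigenvalue simple. Choose a unit vector $f_0\in E\cap\ker\Gamma\t$ and a point $\xi_0$ with $f_0(\xi_0)^2\ge1/n$. Let $M'$ be obtained from $M$ by subtracting $\delta$ from the diagonal entry at $\xi_0$. For $f=c_1\one/\sqrt n+c_2f_0$,
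\[ f\t M'f\le-c_1^2-\delta\bigl(c_1/\sqrt n+c_2f_0(\xi_0)\bigr)^2\le-\frac\delta{2n}(c_1^2+c_2^2). \]
Together with interlacing and Lemma \ref{spec}, this gives
\begin{equation}\label{Mprime}
\begin{gathered}
-\delta\le\lambda_2(M')\le-\frac\delta{2n},\qquad\lambda_{d+1}(M')\ge\frac{\omega^{2a}}2-\delta,\\
\lambda_i(M')=0\quad\text{for }3\le i\le k-m+1 .
\end{gathered}
\end{equation}

Put $D=X\t X$, so that $I\preceq D\preceq NI$, and let $\theta_0=2q$. The matrix $M'+\theta_0D$ has nonpositive off-diagonal entries, and its row sums lie in $[0,2qN]$. We define three matrices of the form (\ref{diff}), now allowing zero coefficients.
\begin{itemize}
\item In $A_1$, one edge between $\Omega_\xi$ and $\Omega_{\xi'}$ has coefficient $-M'_{\xi\xi'}$ whenever this is nonzero, and one boundary edge of $\Omega_\xi$ has as coefficient the $\xi$-th row sum of $M'+\theta_0D$. Then $X\t A_1X=M'+\theta_0D$ and $\|A_1-\theta_0I\|\le N^2$.
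\item In $A_2$, each edge inside a set $\Omega_\xi$ has coefficient $1$. Since these sets are connected, $A_2X=0$ and $A_2\succeq N^{-2}I$ on $\ker X\t$.
\item In $A_3$, every edge has coefficient $1$, so $\|A_3\|\le12$.
\end{itemize}
Set
\[ A=A_1+WA_2+W^{-1}A_3,\qquad W=N^{16}/\delta^2 . \]
All coefficients of $A$ lie in $[W^{-1},2W]$.

We bound the cross term of $A_1-\theta_0I$ by
\[ 2N^2\|Xf\|\,\|\fx'\|\le W^{-1/2}\|Xf\|^2+N^4W^{1/2}\|\fx'\|^2 . \]
Since $W/N^2-N^4W^{1/2}-N^2\ge N^2$, we obtain
\begin{equation}\label{lower}
\fx\t(A-\theta_0I)\fx\ge f\t M'f-W^{-1/2}\|Xf\|^2+N^2\|\fx'\|^2 .
\end{equation}
Also,
\begin{equation}\label{upper}
X\t(A-\theta_0I)X\preceq M'+12W^{-1}D .
\end{equation}

Let $\nu_1\le\ldots\le\nu_n\le N^2$ be the eigenvalues of $D^{-1/2}M'D^{-1/2}$. By (\ref{lower}), (\ref{upper}) and the minimax principle,
\[ |\lambda_i-\theta_0-\nu_i|\le\delta/N^8,\qquad 1\le i\le n . \]
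By Ostrowski's theorem on congruences, $\nu_i$ is $\lambda_i(M')$ times a factor in $[1/N,1]$. Now (\ref{Mprime}) gives $\lambda_3-\lambda_2\ge\delta/(4N^2)$ and
\[ -\delta-\delta/N^8\le\theta-\theta_0\le\delta/N^8, \]
and it also gives (iii). The bounds on $\theta-\theta_0$ turn (\ref{upper}) into (i), because $3\delta N=\omega^{2aT}$, and they turn (\ref{lower}) into (ii). Finally $\lambda_N\le24W$, and both $W$ and $1/\delta$ are bounded by fixed powers of $KN$.
\end{proof}

\section{Theoretical analysis of the preconditioners}
In this section $A$ is the matrix of Lemma \ref{grid}, $\theta\in[\lambda_2,\lambda_3]$, and $H=A-\theta I$.

\subsection{Triangular factors}
We first show that $LL\t$ cannot approximate $H$ on any subspace of small codimension unless $L$ has many nonzeros.

\begin{lemma}\label{key}
Let $L$ be a triangular factor. Let $\cW\subset\R^N$ be a subspace of codimension at most $r_0$, orthogonal to $\fv_1$ and $\fv_2$, such that
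\begin{equation}\label{equiv}
\fx\t H\fx\le\|L\t\fx\|^2\le K\,\fx\t H\fx\qquad\text{for all }\fx\in\cW .
\end{equation}
Then $\nnz(L)>\alpha^2k^2$.
\end{lemma}
\begin{proof}
Suppose that $\nnz(L)\le\alpha^2k^2$. Call a column of $L$ \emph{heavy} if it has more than $\alpha k$ nonzeros, and \emph{light} otherwise. At most $\alpha k$ columns are heavy.

Order the nodes so that $L$ is lower triangular. Choose a final segment $\mathcal{U}$ of this ordering that meets exactly $\lfloor k/2\rfloor$ of the sets $\Omega_\xi$, and let $U\subset V$ index these sets. The \emph{trailing} columns of $L$ are those indexed by $\mathcal{U}$. They are supported on $\mathcal{U}$.

\emph{Step 1: light trailing columns give short relations.} Let $E_0=\{f\in E:Xf\in\cW\}$. Its orthogonal complement $R$ in $E$ is small. Let $\fc$ be a light trailing column. By (\ref{equiv}) and Lemma \ref{grid}(i),
\[ (\fc\t Xf)^2\le K\bigl(\|\Gamma\t f\|^2+\omega^{2aT}\|f\|^2\bigr),\qquad f\in E_0 . \]
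By the Riesz representation theorem, there are $y\in\R^m$ and $g\in E$, both of norm at most one, such that
\begin{equation}\label{riesz}
\fc\t Xf=\sqrt K\bigl(y\t\Gamma\t f+\omega^{aT}g\t f\bigr),\qquad f\in E_0 .
\end{equation}
In other words,
\[ K^{-1/2}\Pi X\t\fc-\Pi\Gamma y-\omega^{aT}g\in R . \]
The vector $X\t\fc$ is supported on at most $\alpha k$ points of $U$, so $y$ is a short relation.

Take $\cZ'$ from Lemma \ref{short}. Since $\|\Gamma\|\sqrt{qb}\le1$, equation (\ref{riesz}) yields
\begin{equation}\label{tiny}
|\fc\t Xf|\le2\sqrt K\,\omega^{a+1}\|f\|\qquad\text{whenever }f\in E_0\text{ and }\Gamma\t f\perp\cZ' .
\end{equation}

\emph{Step 2: a test vector.} Consider the quadratic form $f\mapsto\|f|_U\|^2$ on $E$. Its eigenvalues lie in $[0,1]$, its rank is at most $|U|$, and its trace is $\rho|U|$ by Lemma \ref{host}. So at least $\rho|U|/2$ of its eigenvalues are at least $\rho/2$. Hence there is a subspace $E_2\subset E$, with $\dim E_2\ge\rho k/5$, on which $\|f|_U\|^2\ge\rho\|f\|^2/2$.

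For $f\in E_2$, let $\fx$ be the vector that agrees with $Xf$ on $\mathcal{U}$ and is orthogonal to all the non-trailing columns of $L$. The leading triangular block of $L$ is nonsingular, so $\fx$ exists, is unique, and depends linearly on $f$. We impose the following homogeneous linear conditions on $f$:
\begin{itemize}
\item $f\in E_0$ and $\fx\in\cW$ (at most $2r_0$ conditions);
\item $\Gamma\t f\perp\cZ'$ (at most $2\beta k$ conditions);
\item $Xf$ is orthogonal to the heavy columns (at most $\alpha k$ conditions);
\item $\fx|_{\mathcal{U}}$ is orthogonal to $\fv_1|_{\mathcal{U}},\ldots,\fv_d|_{\mathcal{U}}$ (at most $8\alpha k$ conditions).
\end{itemize}
There are at most $13\alpha k<\rho k/5$ conditions in all, so some unit vector $f\in E_2$ satisfies them.

\emph{Step 3: the contradiction.} Only the light trailing columns contribute to $L\t\fx$. By (\ref{equiv}) and (\ref{tiny}),
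\begin{equation}\label{energy}
\fx\t H\fx\le\|L\t\fx\|^2\le4NK\omega^{2a+2}.
\end{equation}
Let $\fz$ be the component of $\fx$ in the span of $\fv_{d+1},\ldots,\fv_N$. The last group of conditions gives $\|\fx|_{\mathcal{U}}\|^2=(\fx|_{\mathcal{U}})\t\fz|_{\mathcal{U}}$, and therefore
\[ \|\fz\|^2\ge\|\fx|_{\mathcal{U}}\|^2\ge\|f|_U\|^2\ge\rho/2 . \]
Since $\fx$ is orthogonal to $\fv_1$ and $\fv_2$, and $\theta\le\lambda_3$, Lemma \ref{grid}(iii) gives
\[ \fx\t H\fx\ge\fz\t H\fz\ge\frac{\rho\,\omega^{2a}}{8N}. \]
This contradicts (\ref{energy}), because $\omega^2<\rho/(32N^2K)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For every $\eta>0$ there are constants $C$ and $h_0$ with the following property. Let $h\ge h_0$, $N=h^3$ and $K\ge1$. There is a diffusion matrix $A$, with contrast at most $(KN)^C$ and $\lambda_3-\lambda_2\ge(KN)^{-C}\lambda_N$, such that for every admissible $\fu$, every preconditioner $P$ of type $(L,r)$ with $\kappa(PJ)\le K$ satisfies
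\[ \nnz(L)\ge N^{4/3-\eta}\qquad\text{or}\qquad r\ge N^{1/3-\eta}. \]
In particular, $\nnz(L)+rN\ge N^{4/3-\eta}$.
\end{theorem}
\begin{proof}
Take $A$ from Lemma \ref{grid}. Rescale $P$ and $L$ so that the eigenvalues of $PJ$ on $Q^\perp$ lie in $[1/K,1]$. Let $\fz\in Q^\perp$ belong to the kernel of $P-(LL\t)^{-1}$, and put $\fx=P\fz=(LL\t)^{-1}\fz$. Then $\fx\in Q^\perp$, and
\[ \|L\t\fx\|^2=\fz\t P\fz,\qquad\fx\t H\fx=\fz\t PJP\fz . \]
So $\fx$ satisfies both inequalities in (\ref{equiv}). The vectors $\fx$ of this form that are also orthogonal to $\fv_2$ make up a subspace of codimension at most $r+3$.

By Lemma \ref{key}, either $r>r_0-3$ or $\nnz(L)>\alpha^2k^2$. Since $q=\Theta(N^{1/(3(e+1))})$,
\[ r_0=\Theta\bigl(N^{\frac13-\frac2{3(e+1)}}\bigr),\qquad k^2=\Theta\bigl(N^{\frac43-\frac4{3(e+1)}}\bigr). \]
The claim follows for large $h$, because $2/(e+1)<\eta$.
\end{proof}

\begin{Remark}
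The failure is not caused by a few outlying eigenvalues. Suppose that $\nnz(L)<N^{4/3-\eta}$. Then every interval $[\mu,K\mu]$ with $\mu>0$ misses at least $N^{1/3-\eta}$ eigenvalues of $(LL\t)^{-1}(A-\theta I)$. To see this, rescale $L$ and apply Lemma \ref{key} to the span of the eigenvectors whose eigenvalues lie in the interval, intersected with $\{\fv_1,\fv_2\}^\perp$.
\end{Remark}

\subsection{Factorized approximate inverses}
We now consider preconditioners close to $GG\t$, where $G$ has $N$ rows and any number of columns. This includes the approximate inverses of \cite{KY,BMT}, and additive multilevel methods whose basis vectors are stored explicitly. The main point is that vectors of low energy cannot be sparse.

\begin{lemma}\label{sparse}
If $\fx$ has fewer than $w^2qb$ nonzeros and its mean vector $f$ is orthogonal to $\one$, then $\fx\t H\fx\ge\omega^5\|\fx\|^2$.
\end{lemma}
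\begin{proof}
Suppose that $\|\fx\|=1$ and $\fx\t H\fx<\omega^5$. Since $f\perp\one$, we have $f\t Mf\ge\|\Gamma\t f\|^2$. By Lemma \ref{grid}(ii),
\[ \|\Gamma\t f\|^2+\|\fx'\|^2\le2\omega^5 . \]
In particular, some coordinate of $f$ has modulus at least $\tau_*=1/(2\sqrt N)$.

Let $\tau\ge\omega\tau_*$, and let $B$ be a block containing a point where $|f|\ge\tau$. We claim that $|f|\ge\omega\tau$ at more than $w/2$ points of $B$. Otherwise, apply Lemma \ref{random}(c) to the restriction of $f$ to those points, and bound the rest by $\|\Gamma\|\le1/n$. This gives
\[ \|\Gamma_B\t f\|\ge\omega\tau-\frac{\sqrt b}n\,\omega\tau\ge\frac{\omega^2\tau_*}2>\sqrt2\,\omega^{5/2}, \]
which is impossible.

Take distinct $g,g'\in\cF$. Apply the claim with $\tau=\tau_*$ to a coset of $V_g$ through the large coordinate. Then apply it with $\tau=\omega\tau_*$ to the cosets of $V_{g'}$ through the points found. These cosets are disjoint by (\ref{net}). We obtain more than $w^2/4$ points $\xi$ with $|f(\xi)|\ge\omega^2\tau_*>\|\fx'\|$.

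For each such $\xi$, the vector $\fx$ is nonzero on all of $\Omega_\xi$, which has at least $4qb$ nodes. So $\fx$ has more than $w^2qb$ nonzeros, a contradiction.
\end{proof}

\begin{theorem}\label{inverse}
The matrix $A$ of Theorem \ref{main} can be chosen to have the following further property. Let $\fu$ be admissible, and let $P$ be a preconditioner with $\kappa(PJ)\le K$ and $\rk(P-GG\t)\le r$. If $r\le N^{1/3}$, then
\[ (r+1)\nnz(G)\ge2N^{5/3-\eta}. \]
Consequently, $\nnz(G)+rN\ge N^{4/3-\eta}$ for every $r$.
\end{theorem}
\begin{proof}
We use the same matrix as before. Let $r\le N^{1/3}$. We may assume that $G$ has at most $N^2$ nonzero columns. Rescale so that $J^{-1}/K\preceq P\preceq J^{-1}$ on $Q^\perp$. The subspace $\cW=Q^\perp\cap\ker(P-GG\t)$ has codimension at most $r+2$, and
\begin{equation}\label{dual}
K^{-1}\fx\t J^{-1}\fx\le\|G\t\fx\|^2\le\fx\t J^{-1}\fx,\qquad\fx\in\cW .
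\end{equation}
By the upper bound and the Riesz theorem, each column of $G$ can be written as $\fc=\fc^0+\fc^1$, with
\[ \fc^0\in Q^\perp,\qquad(\fc^0)\t J\fc^0\le1,\qquad\fc^1\in\cW^\perp . \]

Now call a column light if it has fewer than $w^2qb/(r+4)$ nonzeros, and heavy otherwise. To a light column attach the pair $(\fc^1,\one\t f)$, where $f$ is the mean vector of $\fc^0$. These pairs span a space of dimension $p\le r+3$. Choose light columns $\fc_1,\ldots,\fc_p$ whose pairs form a basis of maximal volume. By Cramer's rule, every other pair is a combination of this basis with coefficients $\gamma_i\in[-1,1]$.

For a light column $\fc$, the vector $\bar\fc=\fc-\sum_i\gamma_i\fc_i$ therefore equals $\fc^0-\sum_i\gamma_i\fc_i^0$. It lies in $Q^\perp$, its mean vector is orthogonal to $\one$, and $\bar\fc\t H\bar\fc\le(r+4)^2$. It also has fewer than $w^2qb$ nonzeros. Lemma \ref{sparse} gives
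\[ \|\bar\fc\|^2\le(r+4)^2\omega^{-5}. \]

Suppose that at most $\alpha k$ columns are heavy. We have $k-m\ge5\alpha k$ and $r=o(k)$. So the span of $\fv_1,\ldots,\fv_{k-m+1}$ contains a unit vector $\fx\in\cW$ that is orthogonal to $\fc_1,\ldots,\fc_p$ and to all the heavy columns. For this vector,
\[ \|G\t\fx\|^2\le N^2(r+4)^2\omega^{-5}\le\omega^{-6}. \]
On the other hand, Lemma \ref{grid}(iii) gives $\fx\t J^{-1}\fx\ge1/(\fx\t J\fx)\ge1/(2\delta)$. This contradicts the lower bound in (\ref{dual}).

Hence more than $\alpha k$ columns are heavy, and
\[ (r+4)\nnz(G)\ge\alpha k\,w^2qb=\Theta(q^{5e-1})=\Theta\bigl(N^{\frac53-\frac2{e+1}}\bigr). \]
This proves the first claim for large $h$. The second follows from it when $r\le N^{1/3}$, and is trivial otherwise.
\end{proof}

\section{Comparison with nested dissection}
We now check that the exponents $4/3$ and $5/3$ cannot be increased, and that the first eigenpair behaves differently. Both facts follow from known results. We need the following standard identity. If a symmetric matrix $B$ and its compression to $Q^\perp$ are both nonsingular, then the inverse of the compression, extended by zero, is
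\begin{equation}\label{compress}
B^{-1}-B^{-1}Q(Q\t B^{-1}Q)^{-1}Q\t B^{-1}.
\end{equation}

\begin{proposition}
For every diffusion matrix and every admissible $\fu$, there is a preconditioner of type $(L,4)$ with $\kappa(PJ)\le2$, $\nnz(L)=O(N^{4/3})$ and $\nnz(L^{-1})=O(N^{5/3})$.
\end{proposition}
\begin{proof}
Order the grid by nested dissection \cite{George,LRT}. For all but finitely many $\theta'$, the leading principal minors of $B=A-\theta'I$ are nonzero. Choose such a $\theta'<\lambda_3$ so close to $\theta$ that the matrix $P$ in (\ref{compress}) is SPD on $Q^\perp$ and satisfies $\kappa(PJ)\le2$.

Write $B=L\Sigma L\t$, where $\Sigma$ is diagonal with entries $\pm1$. At most two entries of $\Sigma$ are negative, so $P$ is of type $(L,4)$. A box of side $s$ in the dissection contributes $O(s^2)$ columns with $O(s^2)$ entries each, which gives $\nnz(L)=O(h^4)$. Each column of $L^{-1}$ is supported on the separators of a nested sequence of boxes, and so has $O(h^2)$ entries.
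\end{proof}

For the first eigenpair we use the following result of \cite{KLPSS}. Every SPD diagonally dominant matrix $B$ of order $N$ has a triangular factor $L$, with $O(N)$ nonzeros, such that $c^{-1}LL\t\preceq B\preceq c\,LL\t$ for an absolute constant $c$.

\begin{proposition}
Let $A$ be any diffusion matrix, let $Q=[\fu]$, and suppose that $\theta\le\lambda_1+(\lambda_2-\lambda_1)/4$. There is a preconditioner of type $(L,1)$ with $\nnz(L)=O(N)$ and $\kappa(PJ)=O(1)$, where the constants are absolute.
\end{proposition}
\begin{proof}
Put $\gamma=\lambda_2-\lambda_1$ and $B=A-(\lambda_1-\gamma)I$. By the Perron--Frobenius theorem we may take $\fv_1>0$. With $\Delta=\operatorname{diag}(\fv_1)$, the matrix $\Delta B\Delta$ has nonpositive off-diagonal entries and positive row sums. Applying the result above and undoing the scaling, we obtain $L$ with $O(N)$ nonzeros and $c^{-1}LL\t\preceq B\preceq c\,LL\t$.

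On $\fu^\perp$ we have $J\succeq(\gamma/2)I$, and hence $J\preceq B\preceq\frac72J$ there. Let $P$ be given by (\ref{compress}) with $LL\t$ in place of $B$. Then $\kappa(PJ)\le\frac72c^2$.
\end{proof}

\section{Concluding remarks}
We have determined the worst-case memory exponent of incomplete factorizations with low-rank updates for the second eigenpair of three-dimensional diffusion problems. If the condition number must stay bounded independently of the coefficients, these preconditioners cannot improve on the exponent of a complete factorization. Within this class, the question raised in \cite{BM} thus has a negative worst-case answer, already at the second eigenpair. The obstruction is a cluster of almost $N^{2/3}$ eigenvalues near $\lambda_2$, whose eigenspace no sparse triangular system describes.

The results have three limits.
\begin{enumerate}
\item They are worst-case and asymptotic, and the exponent $C$ in the contrast grows rapidly as $\eta$ decreases. They do not conflict with the gains that BFGS updates show in the experiments of \cite{BM}.
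\item They bound the condition number and the number of outlying eigenvalues. They give no lower bound on the number of PCG iterations, which can be small when the spectrum forms a few tight clusters.
\item They do not cover preconditioners that are general compositions of sparse operators, such as multigrid cycles, or factors stored in a hierarchically compressed format.
\end{enumerate}
We do not know whether a sparse factor with an update of rank between $N^{1/3}$ and $N^{2/3}$ can always give a bounded condition number. Stored as dense vectors, such an update would already take as much memory as nested dissection.

\end{document}
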